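# Lower and upper bounds on the level error of the extremal Grenander–Rosenblatt test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a stationary max-stable field on an $n\times n$ grid, thresholded at exceedance probability $1/m$. We study how well the law of its extremal Grenander–Rosenblatt statistic is approximated by the limit law, over a fixed interval of critical values, for constant weight and a fully specified null model. If the extremogram decays faster than every power and the model is non-degenerate, the error is at least $n^{-o(1)}(m^{-2/3}+\sqrt m/n)$. Hence no threshold does better than $n^{-4/7-o(1)}$. Brown–Resnick fields with Hurst index in $(0,1)$ attain the exponent $4/7$ at $m\asymp n^{6/7}$. For the diamond-shaped max-moving average with geometrically decreasing weights, the best possible error is larger and has exact order $n^{-1/2}$.

## 1. Introduction

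Max-stable random fields are the standard models for spatial extremes, and Niu et al. (2025) proposed a frequency-domain test of their fit. The observations on $\Lambda=\{1,\dots,n\}^2$ are reduced to indicators of exceedances, each of probability $1/m$. The statistic $T_n$ is the normalised supremum of their centred integrated periodogram. Under mixing conditions, and with $n^{2/3}\ll m\ll n$, Theorem 2 of that paper gives $T_n\overset d\to T$, where $T$ is the supremum norm of a Gaussian field.

That result builds on the extremogram of Davis and Mikosch (2009), its spatial versions in Cho et al. (2016) and Damek et al. (2023), and the functional limit theorem of Mikosch and Zhao (2015) for time series. Oesting and Rapp (2023) removed the mixing conditions for tail dependence estimators of max-stable series. These are limit theorems without error bounds. Ben Hariz et al. (2026) give a quantitative theorem for an ordinary integrated periodogram, but we know of no upper or lower rate for $T_n$.

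This paper asks how far $T_n\overset d\to T$ can be strengthened. Fix $0<x_1<x_2$ and put
$$\Delta_n=\sup_{x_1\le x\le x_2}|P(T_n>x)-P(T>x)|.$$
This is the error in the level of a test that uses quantiles of $T$. There are about $n^2/m$ exceedances, so the Berry–Esseen theorem suggests the order $\sqrt m/n$. For the main models a second term appears. For $n^\beta\le m=o(n^2)$ with $\beta>2/3$, we prove the following.

| Null model | Order of $\Delta_n$ |
|---|---|
| Brown–Resnick, $0<H<1$ | $n^{o(1)}(m^{-2/3}+\sqrt m/n)$ |
| Finite range, under Assumption 3 | $m^{-2/3}+\sqrt m/n$ |
| Max-moving average (2), $0<\phi<1$ | $m^{-1/2}+\sqrt m/n$ |
| Max-moving average (2), $\phi=1$ | $\sqrt m/n$ |

In the first three rows the lower bound holds for every $m\to\infty$ with $m=o(n^2)$.

The reason is that the limit field is smooth, whereas the finite-sample process also contains a rough term of size $m^{-1/2}$. For finitely dependent time series, a term of this kind appears in Mikosch and Zhao (2015, Theorem 17). Brownian noise of size $\varepsilon$ raises the maximum of a parabola by order $\varepsilon^{4/3}$ (Barbour, 1975; Daniels and Skyrme, 1985; Groeneboom, 1989), which suggests $m^{-2/3}$. If a symmetry of the model forces two maximisers, the gain is of order $\varepsilon$. The main work is to separate the rough term from the smooth one with a still smaller error.

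We use the weight $g\equiv1$, as in the simulations of Niu et al., and we do not treat estimated parameters. The bounds concern the limit law and do not restrict exact Monte Carlo calibration under a known null model.

Section 2 describes the statistic and its limit, Section 3 states the general bounds, and Section 4 applies them to examples. The proofs are in the Supplementary Material.

## 2. Methodology: the statistic and its limit

### 2.1 The test statistic

Let $(X_t)_{t\in\mathbb Z^2}$ be stationary and max-stable with unit Fréchet margins. Its extremogram is $\gamma(h)=\lim_{x\to\infty}P(X_h>x\mid X_0>x)$, which we assume summable. Its extremal spectral density is $f(y)=\sum_h\gamma(h)\cos(h\cdot y)$. We write $|\cdot|$ for the max-norm on $\mathbb R^2$, $|\cdot|_p$ for $\ell^p$ norms, and $\|\cdot\|$ for the supremum norm on $\Pi^2=[0,2\pi]^2$.

Put $N=n^2$ and $k=N/m$. Throughout, $m=m_n\to\infty$ and $k\to\infty$. Choose $a_m$ with $P(X_0>a_m)=1/m$, and let $I_t=\mathbf 1(X_t>a_m)$ and $\tilde I_t=I_t-1/m$. With $\lambda_j=2\pi j/n$ for $j\in\Lambda$, define
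$$\tilde J_n(\omega)=\frac{4\pi^2}{Nk}\sum_{\lambda_j\le\omega}\Big|\sum_{t\in\Lambda}\tilde I_te^{it\cdot\lambda_j}\Big|^2,\qquad T_n=\sqrt k\,\|\tilde J_n-E\tilde J_n\|.$$

### 2.2 Clusters and the limit field

The field $X$ is the pointwise maximum of a Poisson process of functions $\xi$. Its intensity $\mu$ is shift invariant and homogeneous of degree $-1$ (de Haan, 1984). Since $\gamma(h)=\mu(\xi_0>1,\xi_h>1)$ is summable, the set $\{\xi>1\}$ is finite $\mu$-a.e.

Choose one set $S$ from each translation class of finite non-empty sets, and put $\nu(S)=\mu(\{\xi>1\}=S)$. Call $S$ a *shape* if $\nu(S)>0$. The exceedance set $\{X>a_m\}$ is then a union of *clusters* $u+S$. Each occurs a Poisson number of times with mean $\nu(S)/a_m$, independently over $u$ and $S$. Define
$$\gamma_S(h)=|S\cap(S+h)|,\quad f_S(y)=\Big|\sum_{s\in S}e^{is\cdot y}\Big|^2,\quad \psi_h(\omega)=\int_{[0,\omega]}\cos(h\cdot y)\,dy,$$
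and $F_S(\omega)=\int_{[0,\omega]}f_S=\sum_h\gamma_S(h)\psi_h(\omega)$. Then $\gamma=\sum_S\nu(S)\gamma_S$ and $f=\sum_S\nu(S)f_S$. With independent standard normal variables $\zeta_S$, put
$$G=\sum_S\sqrt{\nu(S)}\,\zeta_SF_S,\qquad T=\|G\|.\tag{1}$$
Appendix A shows that $T$ is the limit of $T_n$ under Assumption 1 below.

## 3. Accuracy of the asymptotic distribution

### 3.1 Conditions

**Assumption 1.** $\gamma(h)=O(|h|^{-p})$ for every $p$.

The mixing condition of Niu et al. implies this, because $P(X_0\le1,X_h\le1)-P(X_0\le1)^2=e^{-2}(e^{\gamma(h)}-1)$. We say that $X$ has *finite range* if $\gamma$ has finite support.

**Assumption 2.** The functions $F_S$ of the shapes are not all proportional, and $f$ vanishes identically on no horizontal or vertical line.

**Assumption 3.** The linear span of the $F_S$ contains the components of $\Psi=(\psi_0,\psi_{e_1},\psi_{2e_1},\psi_{e_2},\psi_{2e_2})$.

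Assumption 3 implies Assumption 2, since it makes $1$ a combination of the $f_S$ and so forces $f>0$. It holds if $\{0\}$ and the pairs $\{0,h\}$ with $h\in\{e_1,2e_1,e_2,2e_2\}$ are shapes, because $F_{\{0\}}=\psi_0$ and $F_{\{0,h\}}=2\psi_0+2\psi_h$.

### 3.2 Lower and upper bounds

Write
$$R_n=m^{-2/3}+k^{-1/2}\ \ge\ (m^{-2/3})^{3/7}(k^{-1/2})^{4/7}=n^{-4/7}.$$
All bounds are for large $n$, with constants $c,C>0$ that do not depend on $n$.

**Theorem 1.** *Let Assumption 1 hold.*

*(a) If $m/n^{2/3}\to\infty$, then $\Delta_n\ge ck^{-1/2}$.*

*(b) If Assumption 2 holds and $m\le n^\beta$ for some $\beta<6/7$, then*
$$\sup_{x_1\le x\le x_2}\{P(T_n>x)-P(T>x)\}\ge cm^{-2/3}.$$

*(c) If Assumption 2 holds, then $\Delta_n\ge n^{-o(1)}R_n$ for every threshold sequence. If $X$ also has finite range, then $\Delta_n\ge cR_n$.*

Part (b) gives the sign of the error: at some critical value in the interval, the test rejects too often.

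**Theorem 2.** *Let Assumptions 1 and 3 hold, and let $m\ge n^\beta$ for some $\beta>2/3$. Then $\Delta_n\le n^{o(1)}R_n$. If $X$ has finite range, then $\Delta_n\le CR_n$.*

## 4. Examples of max-stable random fields

Attach independent unit Fréchet variables $Z_{\{s,t\}}$ to the subsets of $\mathbb Z^2$ with one or two elements, and let $X_t=\frac1{13}\max\{Z_{\{s,t\}}:|s-t|_2\le2\}$. This field has finite range, has a radial extremogram and satisfies Assumption 3. Its best possible error therefore has exact order $n^{-4/7}$.

The Brown–Resnick field is $X_t=\max_{j\ge1}\Gamma_j^{-1}\exp\{W^{(j)}_t-\delta(t)\}$. Here $(\Gamma_j)$ is a unit-rate Poisson process, and the $W^{(j)}$ are independent isotropic fractional Brownian fields with $\operatorname{var}W_t=2\delta(t)=c|t|_2^{2H}$.

**Theorem 3.** *For $0<H<1$, the Brown–Resnick field satisfies Assumptions 1 and 3. Hence $\Delta_n\ge n^{-4/7-o(1)}$ for every threshold sequence, and $\Delta_n=n^{-4/7+o(1)}$ when $m\asymp n^{6/7}$.*

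The other model used by Niu et al. is, up to a scale factor,
$$X_t=\max_{|s|_1\le5}\phi^{|s|_1}Z_{t-s},\tag{2}$$
with independent unit Fréchet variables $Z_t$.

**Theorem 4.** *Let $X$ be the field (2), and let $\beta>2/3$.*

*(a) If $0<\phi<1$, then $\Delta_n\ge c(m^{-1/2}+k^{-1/2})\ge cn^{-1/2}$ for every threshold sequence. If also $m\ge n^\beta$, then $\Delta_n\le C(m^{-1/2}+k^{-1/2})$.*

*(b) If $\phi=1$ and $m\ge n^\beta$, then $\Delta_n\asymp k^{-1/2}$.*

By (a), Assumption 3 cannot be replaced by Assumption 2 in Theorem 2. By (b), Assumption 2 cannot be dropped from Theorem 1(c).

# Supplementary Material

Assumption 1 is in force throughout. Put $\varepsilon=m^{-1/2}+k^{-1/2}$, so that $\varepsilon^2=1/m+1/k+2/n$.

## A. Preliminaries

### A.1 Notation and elementary bounds

**The kernel.** Let $\square_j$ be the grid cell with upper right corner $\lambda_j$, and put
$$b_h(\omega)=\sum_j\operatorname{area}(\square_j\cap[0,\omega])\cos(h\cdot\lambda_j),\qquad B_\omega=(b_{t-s}(\omega))_{s,t\in\Lambda},$$
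$$G_n(\omega)=k^{-1/2}\big(\langle\tilde I,B_\omega\tilde I\rangle-E\langle\tilde I,B_\omega\tilde I\rangle\big).$$
The process $G_n$ interpolates $\sqrt k(\tilde J_n-E\tilde J_n)$ bilinearly between grid points, so $T_n=\|G_n\|$. Direct estimation and geometric summation give
$$\|b_h-\psi_h\|\le C|h|/n,\qquad \sum_{h\bmod n}\|b_h\|\le C\log^2n.\tag{3}$$

For two points $\omega,\omega'$, write $b=b(\omega')-b(\omega)$ and $B=B_{\omega'}-B_\omega$. The matrix $B$ is symmetric and circulant, with eigenvalues
$$\alpha_j=\frac N2\Big(\int_{\square_j}+\int_{\square_{-j}}\Big)(\mathbf 1_{[0,\omega']}-\mathbf 1_{[0,\omega]}),$$
where indices are taken mod $n$. Thus
$$|\alpha_j|\le4\pi^2,\quad |b_h|\le C|\omega-\omega'|,\quad \rho^2:=\sum_{h\bmod n}b_h^2=\frac1N\sum_j\alpha_j^2\le C|\omega-\omega'|.\tag{4}$$

**The counts.** Let $d_S=1+\operatorname{diam}S$. Assumption 1 gives $\sum_S\nu(S)d_S^p<\infty$ for all $p$. Let $K_S$ be the number of clusters of shape $S$ that meet $\Lambda$. The $K_S$ are independent Poisson variables. Given $K=(K_S)$, list these clusters as $u_i+S_i$. The $u_i$ are then independent, and $u_i$ is uniform on $W_{S_i}$, where $W_S=\Lambda-S$. Write $E_K$ for expectation given $K$. Since $N\le|W_S|\le(n+d_S)^2$,
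$$k\nu(S)\le EK_S\le k\nu(S)(1+Cd_S^2\varepsilon^2).\tag{5}$$

Put $z_i=|S_i|/|W_{S_i}|$. For $s,s+h\in\Lambda$,
$$q_h:=P(I_s=I_{s+h}=0\mid K)=\prod_i\big(1-2z_i+\gamma_{S_i}(h)/|W_{S_i}|\big).$$
The variables
$$M_n=1+k^{-1}\sum_id_{S_i}^{26}+Nk^{-1/2}|1-1/m-q_0|$$
are bounded in every $L^p$. Indeed, $|q_0-e^{-\sum z_i}|\le\sum z_i^2$ and $e^{-E\sum z_i}=1-1/m$, and (5) bounds the cumulants of all the Poisson sums involved.

**The smooth part.** Suppose that $\xi_S$ are independent and centred with $\operatorname{var}\xi_S\le\sigma^2\nu(S)d_S^4$. Expand in the $\psi_h$, and use $\|\psi_h\|_{C^2}\le C(1+|h|)$ and $\gamma_S(h)\le d_S^2\mathbf 1(|h|<d_S)$. This gives
$$E\Big\|\sum_{d_S>r}\xi_SF_S\Big\|_{C^2}\le C_p\,\sigma(1+r)^{-p}\quad\text{for all }p,r\ge0.\tag{6}$$
Define
$$L_n=k^{-1/2}\sum_S(K_S-EK_S)F_S,\qquad U_n=G_n-E_KG_n.$$
By (6) and the central limit theorem, $L_n\overset d\to G$ in $C^2(\Pi^2)$.

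Let $\mathcal O$ be an open $C^2$-ball around a finite combination of the $F_S$. Then (6) and independence give $P(G\in\mathcal O)>0$. Hence, for any finite set $\mathcal S_0$ of shapes and a large constant $M$, the events
$$A_n=\{L_n\in\mathcal O,\ M_n\le M,\ K_S\ge k\nu(S)/2\text{ for }S\in\mathcal S_0\}\tag{7}$$
have probability bounded away from zero.

### A.2 The conditional mean

**Lemma 1.** $E\|G_n-L_n-U_n\|^2\le C\varepsilon^4$.

*Proof.* With $N_h=(n-|h_1|)(n-|h_2|)$,
$$E_K\langle\tilde I,B_\omega\tilde I\rangle=\sum_{|h|<n}b_h(\omega)N_h(q_h-q_0^2)+O\big(N(1-1/m-q_0)^2\big).$$
The last term is $O(M_n^2/m)$. Put
$$\Sigma_h=\sum_i\gamma_{S_i}(h),\quad Q_h=N_h(q_h-q_0^2)-\Sigma_h,\quad\sigma_h^2=\sum_S\nu(S)d_S^4\gamma_S(h)^2.$$
The sequence $\sigma_h$ decays faster than every power. Also $E\Sigma_h\le Ck\sigma_h$ and $\operatorname{var}\Sigma_h\le Ck\sigma_h^2$.

Adding a cluster of shape $S$, with $z=|S|/|W_S|$, changes $Q_h$ by
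$$\nabla_SQ_h=\gamma_S(h)\big(N_hq_h/|W_S|-1\big)-2N_hz(q_h-q_0^2)-N_hz^2q_0^2.$$
We have $1-q_h\le2\sum z_i$, and $1-N_h/|W_S|\le4d_S/n$ whenever $\gamma_S(h)\ne0$. Comparing the two products factor by factor gives $|q_h-q_0^2|\le\Sigma_h/N+\sum z_i^2$. So the $L^2$ norm of $\nabla_SQ_h$ is at most
$$C\{\gamma_S(h)d_S\varepsilon^2+d_S^4(\sigma_h/m+1/N)\}.$$
The Poisson Poincaré inequality $\operatorname{var}Q_h\le\sum_SEK_S\,E(\nabla_SQ_h)^2$ (Wu, 2000) yields $\operatorname{var}Q_h\le Ck(\sigma_h\varepsilon^2+1/N)^2$. By (3), the centred $Q_h$ contribute $O(\varepsilon^2+N^{-1}\log^2n)=O(\varepsilon^2)$ to the $L^2$ norm being estimated.

What remains of $E_KG_n$ is $k^{-1/2}\sum_{|h|<n}b_h(\Sigma_h-E\Sigma_h)$, whereas $L_n=k^{-1/2}\sum_h\psi_h(\Sigma_h-E\Sigma_h)$. By (3), the supremum of their difference has $L^2$ norm at most $Cn^{-1}\sum_h|h|\sigma_h=O(\varepsilon^2)$. ∎

### A.3 Bounds for the rough part

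In this subsection, $\lesssim$ hides a factor $CM_n^C$.

**Lemma 2.** *For all $\omega$ and $\delta>0$,*
$$\Big(E_K\sup_{|\omega'-\omega|\le\delta}|U_n(\omega')-U_n(\omega)|^6\Big)^{1/6}\lesssim\varepsilon\sqrt\delta.$$
*In particular, since $U_n(0)=0$, we have $E\|U_n\|^2\le C\varepsilon^2$.*

*Proof.* Let $E_i$ denote integration over $u_i$, and let $p\in\{2,6\}$. If $V-\nabla_i$ does not depend on $u_i$ for each $i$, then
$$E_K|V-E_KV|^p\le CE_K\Big(\sum_iE_i\nabla_i^2\Big)^{p/2}+C\sum_iE_K|\nabla_i|^p.\tag{8}$$
To see this, note that the martingale differences of $V$ are $E[\nabla_i\mid\mathcal F_i]-E[\nabla_i\mid\mathcal F_{i-1}]$. Their conditional variances are at most $E[E_i\nabla_i^2\mid\mathcal F_{i-1}]$. Now apply Rosenthal's martingale inequality and the bound $E(\sum E[\xi_i\mid\mathcal F_{i-1}])^{p/2}\le CE(\sum\xi_i)^{p/2}$ for $\xi_i\ge0$ (Burkholder, 1973).

Fix $\omega,\omega'$ and put $Y=B\tilde I$. Let $\chi_i$ indicate the sites of $\Lambda$ covered by cluster $i$ alone. A superscript $(i)$ denotes removal of that cluster. Then
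$$Y-Y^{(i)}=B\chi_i,\qquad |B\chi_i|_2\le|S_i|\rho,\qquad E_i|(B\chi_i)_s|^p\le|S_i|^p\rho^p/N.$$
Also $|E_KY_s|\le n\rho\,|1-1/m-q_0|\lesssim\rho/\sqrt m$. Applying (8) first to each $Y_s$ and then to $|Y|_2$ gives
$$E_K|Y|_p^p\lesssim k\rho^p,\qquad E_K|Y|_2^6\lesssim(k\rho^2)^3.$$

Next take $V=\langle\tilde I,B\tilde I\rangle$ and
$$\nabla_i=V-V^{(i)}-\sum_{s,t\in S_i}b_{t-s}=2\langle\chi_i,Y^{(i)}\rangle+\Big(\langle\chi_i,B\chi_i\rangle-\sum_{s,t\in S_i}b_{t-s}\Big).\tag{9}$$
The bracket is at most $2|S_i|^2\rho$ in absolute value. It vanishes unless cluster $i$ leaves $\Lambda$ or meets another cluster, and this has $u_i$-probability at most
$$4d_{S_i}/n+|S_i|\sum_l|S_l|/N.\tag{10}$$
Moreover, $E_i|\langle\chi_i,Y^{(i)}\rangle|^p\le|S_i|^p|Y^{(i)}|_p^p/N$ and $|Y^{(i)}|_p\le|Y|_p+|S_i|\rho$. Therefore
$$E_i|\nabla_i|^p\lesssim d_{S_i}^{4p+2}\big(|Y|_p^p/N+\rho^p\varepsilon^2\big).$$
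Since $k\varepsilon^2\ge1$, (8) gives $E_K|V-E_KV|^6\lesssim\rho^6(k\varepsilon^2)^3$. By (4), the conditional $L^6$ norm of $U_n(\omega')-U_n(\omega)$ is thus $\lesssim\varepsilon|\omega-\omega'|^{1/2}$. Dyadic chaining completes the proof, because $\sum_j4^{j/6}2^{-j/2}<\infty$. ∎

**Lemma 3.** *Fix a shape $S$ and $M<\infty$. On $\{M_n\le M,\ K_S\ge k\nu(S)/2\}$,*
$$m\,E_K|U_n(\omega')-U_n(\omega)|^2\ge c\sum_{h\bmod n,\ h\notin S-S}(\gamma_S*b)_h^2-C\rho^2/m^2-C/n.$$

*Proof.* Keep $V=\langle\tilde I,B\tilde I\rangle$. For two clusters $i\ne l$ of shape $S$, put
$$g(u,u')=E_K[V-V^{(i)}-V^{(l)}+V^{(il)}\mid u_i=u,\ u_l=u'].$$
The $\{i,l\}$-component in the Hoeffding decomposition of $V$ equals that of $g$. Its second moment is therefore at least $E_Kg^2-2\max_u(E_l|g|)^2$.

If the two clusters are disjoint, then
$$g(u,u')=2\sum_{s\in(u+S)\cap\Lambda}\ \sum_{t\in(u'+S)\cap\Lambda}b_{t-s}\,P(\text{no other cluster covers }s\text{ or }t\mid K),$$
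and each probability is $1-O(1/m)$. The clusters overlap with $u_l$-probability $O(1/N)$, and $|g|\le C\log^2n$ always. Hence (3) gives $E_l|g|\le CN^{-1}\log^2n$.

For each $h$ with $|h|\le n/2$, at least $N/5$ positions $u$ place both $u+S$ and $u+h+S$ inside $\Lambda$. Consequently,
$$N\,E_Kg^2\ge c\sum_{h\bmod n,\ h\notin S-S}(\gamma_S*b)_h^2-C\rho^2/m^2.$$
Sum over $ck^2$ pairs, whose components are orthogonal, and divide by $k$. ∎

Say that a function $v$ has a *peak of order $j$ and strength $\kappa$ at $\omega^*$* if $v(\omega^*)=\|v\|$ and, for all $\omega$,
$$v(\omega)\le\|v\|-\kappa|\omega-\omega^*|^j,\qquad -v(\omega)\le\|v\|-\kappa.$$

**Lemma 4.** *If $v$ depends only on $K$ and has such a peak, then*
$$E_K\big[\|v\pm U_n\|-(v\pm U_n)(\omega^*)\big]\lesssim\begin{cases}\varepsilon^2/\kappa,&j=1,\\ \varepsilon^{4/3}\kappa^{-1/3},&j=2.\end{cases}$$

*Proof.* Let $O_\delta$ be the supremum in Lemma 2, centred at $\omega^*$. The bracket is at most
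$$(2\|U_n\|-\kappa)_++\sum_{\delta\text{ dyadic}}\big(O_\delta-\kappa(\delta/2)^j\big)_+.$$
For the first term, use $(y-\kappa)_+\le y^p\kappa^{1-p}$ with $p=2$ or $p=4/3$. The same inequality with $p=1$ and $p=3$ shows that the summand has conditional mean $\lesssim\min(\varepsilon\delta^{1/2},\varepsilon^3\delta^{3/2-2j}\kappa^{-2})$. Sum the geometric series on either side of the solution of $\varepsilon\delta^{1/2}=\kappa\delta^j$. ∎

### A.4 Normal approximation of the smooth part

If $X$ has finite range, let $r=\max_Sd_S$. Otherwise let $r=k^\eta$, where $\eta>0$ is fixed and as small as needed. Put $\tau=Cr^{10}k^{-1/2}$ with $C$ large. Let $\bar L_n$ be the part of $L_n$ with $d_S\le r$, and let
$$\bar G_n=\sum_{d_S\le r}(EK_S/k)^{1/2}\zeta_SF_S.$$
These two fields have the same covariance. By (5) and (6),
$$E\|L_n-\bar L_n\|\le Ck^{-2},\qquad E\|G-\bar G_n\|\le C\varepsilon^2.\tag{11}$$

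**Lemma 5.** *For every continuous function $u$ and every $y$,*
$$P(\|\bar G_n+u\|\le y-\tau)-\tau\le P(\|\bar L_n+u\|\le y)\le P(\|\bar G_n+u\|\le y+\tau)+\tau.$$

*Proof.* For finite range, the standardised vector $K$ has fixed dimension. It is a normalised sum of $\lceil k\rceil$ i.i.d. vectors with bounded third moments. The Berry–Esseen bound $Ck^{-1/2}$ over convex sets (Sazonov, 1968) gives the claim.

In general we use the following theorem of Zaitsev (1987). Let $\xi$ be a sum of independent centred vectors in $\mathbb R^d$ of norm at most $a$, and let $Z$ be centred Gaussian with the same covariance. Then, for every Borel set $A$ and its $t$-neighbourhood $A^t$,
$$P(\xi\in A)\le P(Z\in A^t)+Cd^{5/2}\exp\{-ct/(d^{5/2}a)\},$$
and the same holds with $\xi$ and $Z$ exchanged. Centred compound Poisson vectors with bounded jumps are covered as weak limits.

Apply this to the coefficients of the $\psi_h$ in $\bar L_n$, with $d\le4r^2$, $a\le Cr^3k^{-1/2}$ and $t=Cr^8k^{-1/2}\log k$. Finally, $\|\sum_{|h|<r}z_h\psi_h\|\le Cr|z|_2$ and $\log k\le Cr$. ∎

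The function $x\mapsto\log P(T\le x)$ is finite and concave on $(0,\infty)$ (Borell, 1974). So the distribution function of $T$ is locally Lipschitz there.

### A.5 Separation of frequencies

Let $\Omega_0\subset\Pi^2$ consist of the two axes and the points $(\pi,2\pi)$ and $(2\pi,\pi)$. Write $\omega_c=(2\pi,2\pi)$. Each $\psi_h$ vanishes on the axes and equals $\psi_h(\omega_c)/2$ at the other two points. Hence $|v|\le\|v\|/2$ on $\Omega_0$ for every combination $v$ of the $\psi_h$.

**Lemma 6.** *(a) For all $\omega,\omega^*\in\Pi^2$,*
$$|\Psi(\omega)-\Psi(\omega^*)|_2\ge c\operatorname{dist}(\omega^*,\Omega_0)^C|\omega-\omega^*|.$$

*(b) If $v=\sum_{|h|<r}z_h\psi_h\ne0$, then every maximiser of $|v|$ is at distance at least $cr^{-4}$ from $\Omega_0$.*

*Proof.* (a) With $\operatorname{sinc}x=(\sin x)/x$,
$$\Psi(\omega)=\omega_1\omega_2\,(1,\ \operatorname{sinc}\omega_1,\ \operatorname{sinc}\omega_1\cos\omega_1,\ \operatorname{sinc}\omega_2,\ \operatorname{sinc}\omega_2\cos\omega_2).$$
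The zeros of sinc are simple, so the curve $(\operatorname{sinc}x,\operatorname{sinc}x\cos x)$ has non-zero velocity on $(0,2\pi]$. Thus $\Psi$ is an immersion off the axes.

Suppose that $\Psi(\omega)=\Psi(\omega^*)$ with $\omega^*\notin\Omega_0$. If $\sin\omega_i^*\ne0$ for some $i$, then $\omega_i$ and $\omega_i^*$ have the same cosine and sines of the same sign. They are therefore equal, and the product $\omega_1\omega_2$ determines the other coordinate. Otherwise both points lie in $\{\pi,2\pi\}^2$ and $\omega^*$ is on the diagonal, so the product again gives $\omega=\omega^*$.

By compactness, the infimum of $|\Psi(\omega)-\Psi(\omega^*)|_2/|\omega-\omega^*|$ over $\operatorname{dist}(\omega^*,\Omega_0)\ge\delta$ is positive. It is a globally subanalytic function of $\delta$. A positive function of that kind is bounded below by a power of $\delta$ near $0$ (van den Dries, 1986).

(b) We may take $z_h=z_{-h}$, so that $4\pi^2z_h=\int_{\Pi^2}\partial_1\partial_2v(y)\cos(h\cdot y)\,dy$. Integration by parts gives $|z_h|\le Cr^2\|v\|$. So $v$ has Lipschitz constant at most $Cr^4\|v\|$, while $|v|\le\|v\|/2$ on $\Omega_0$. ∎

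## B. Proofs in Section 3

### B.1 Proof of Theorem 1

Let $x_0=(x_1+x_2)/2$.

**Part 1: the lattice term.** Since $B_{\omega_c}$ is $4\pi^2$ times the identity and $\tilde I_t^2=(1-2/m)I_t+m^{-2}$, the variable $G_n(\omega_c)$ lies in an arithmetic progression with step $4\pi^2(1-2/m)k^{-1/2}$.

Fix a shape $S$. The function $F_S$ is non-negative and non-decreasing in each coordinate. Its partial derivatives at $\omega_c$ are positive, because $f_S(\omega_c)=|S|^2$. Choose a small ball $\mathcal O$ around $x_0F_S/\|F_S\|$. Every $v\in\mathcal O$ then has norm close to $x_0$ and a peak of order 1 and strength $c$ at $\omega_c$.

Apply (7) and Lemmas 1, 2 and 4. With probability bounded away from zero, $T_n$ lies in $(x_1,x_2)$ and within $C\varepsilon^2$ of the progression. Only $O(\sqrt k)$ points of the progression are relevant. So some subinterval of $(x_1,x_2)$ of length $O(\varepsilon^2)$ contains $T_n$ with probability at least $ck^{-1/2}$.

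The same subinterval contains $T$ with probability $O(\varepsilon^2)$. This is $o(k^{-1/2})$ when $m/n^{2/3}\to\infty$, which proves (a).

**Part 2: reduction to an increment.** Suppose now that $m\le n$, so that $\varepsilon\le2m^{-1/2}$. Let $\varphi$ be a smooth distribution function on $[x_1,x_2]$ with $\varphi'(x_0)>0$. The supremum in (b) is at least $E\varphi(T_n)-E\varphi(T)$.

By Taylor's formula, (11) and Lemmas 1, 2 and 5,
$$E\varphi(T_n)-E\varphi(T)=E\big[\varphi'(\|L_n\|)\,\mathcal E_n\big]+O(\varepsilon^2+\tau),\qquad \mathcal E_n=E_K\|L_n+U_n\|-\|L_n\|.\tag{12}$$
Jensen's inequality gives $\mathcal E_n\ge0$. It therefore suffices to bound $\mathcal E_n$ from below on an event of the form (7).

Let $\omega$ maximise $|L_n|$. After changing the signs of $L_n$ and $U_n$ if necessary, $L_n(\omega)=\|L_n\|$. Take a second point $\omega'$, depending only on $K$, and put $Z=U_n(\omega')-U_n(\omega)$. Bound $\|L_n+U_n\|$ from below by the larger of the values at $\omega$ and $\omega'$. Since $E_KU_n=0$,
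$$\mathcal E_n\ge\tfrac12E_K|Z|-\{L_n(\omega)-L_n(\omega')\},\qquad E_K|Z|\ge\frac{(E_KZ^2)^{3/2}}{(E_KZ^4)^{1/2}}.\tag{13}$$
The second inequality is Hölder's.

**Part 3: the cube-root term.** By Assumption 2, there are shapes $S,S'$ for which $F_S/|S|-F_{S'}/|S'|$ is non-zero. This function vanishes at $\omega_c$ and on the axes. Scale it to norm $x_0$, and take a small ball $\mathcal O$ around it. For some $\delta_0>0$, every $v\in\mathcal O$ has $\varphi'(\|v\|)\ge c$, and all maximisers of $|v|$ are at distance at least $\delta_0$ from $\omega_c$ and the axes.

Each $f_S$ is a trigonometric polynomial. By Assumption 2 and compactness, there is a finite set $\mathcal S_0$ of shapes with
$$\sum_{S\in\mathcal S_0}\int_0^{\delta_0}f_S(y_1,y_2)^2\,dy_2\ge c\quad\text{for all }y_1,\tag{14}$$
and likewise with the coordinates exchanged.

Work on the event $A_n$ of (7). One coordinate of $\omega$, say the first, lies in $[\delta_0,2\pi-\delta_0]$, and the other is at least $\delta_0$. Put $\delta=\theta m^{-1/3}$ and $\omega'=\omega+\delta e_1$. The constants below do not depend on $\theta$. Since $\partial_1L_n(\omega)=0$, we have $L_n(\omega)-L_n(\omega')\le C\delta^2$.

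For cells inside the strip $[\omega_1,\omega_1+\delta]\times[0,\delta_0]$ we have $\alpha_j\ge2\pi^2$. As $n\delta\to\infty$, Parseval's identity and (14) give
$$\sum_{S\in\mathcal S_0}\sum_{h\bmod n}(\gamma_S*b)_h^2=\sum_{S\in\mathcal S_0}\frac1N\sum_j\alpha_j^2f_S(\lambda_j)^2\ge c\delta.$$
By (4), the lags in $S-S$ contribute only $O(\delta^2)$. Lemma 3 thus gives $E_KZ^2\ge c\delta/m$, and Lemma 2 gives $E_KZ^4\le C(\delta/m)^2$. By (13),
$$\mathcal E_n\ge(c\sqrt\theta-C\theta^2)\,m^{-2/3}\quad\text{on }A_n.$$
Fix $\theta$ small. Then (12) yields
$$E\varphi(T_n)-E\varphi(T)\ge cm^{-2/3}-Cr^{10}k^{-1/2}\qquad(m\le n).\tag{15}$$
Taking $\eta$ small proves (b).

For (c), split the sequence according to the size of $m$. If $m\le n^{3/4}$, use (b). If $m>n$, use (a). In between, (a) gives $k^{-1/2}\le C\Delta_n$, and then (15) gives $R_n\le Cr^{10}\Delta_n$. Here $r$ is constant for finite range, and otherwise $\eta$ is arbitrary. ∎

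### B.2 Proof of Theorem 2

Parts 1–3 use only Assumption 1 and $m\ge n^\beta$. In this range, $\varepsilon^2\log k\le Ck^{-1/2}$.

**Part 1: coupling the counts.** We construct a copy $K'$ of $K$ that is close to $K$ but independent of $\bar L_n$. The construction uses the link between concentration and coupling that goes back to Marton (1986).

Since $E|K|_1\le Ck$, a 1-Lipschitz function of $K$ in the $\ell^1$ metric deviates from its mean by $\ell\le k$, in either direction, with probability at most $e^{-c\ell^2/k}$ (Wu, 2000). Applied to the distance from a set $A$, this gives
$$P(K\in A)\,P(\operatorname{dist}(K,A)>\ell)\le e^{-c\ell^2/k}.\tag{16}$$

On $\{|K|_1\le Ck\}$, the field $\bar L_n$ is determined by at most $4r^2$ integers of size $O(kr^2)$. So, outside an event of probability $O(1/k)$, it takes a value $v$ with $P(\bar L_n=v)\ge\exp(-Cr^2\log k)$. For such $v$, and for $\ell=C'r\sqrt{k\log k}$ with $C'$ large, (16) implies
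$$P(K\in A\mid\bar L_n=v)\le P(\operatorname{dist}(K,A)\le\ell)+1/k\quad\text{for all }A.$$
By Strassen's (1965) theorem, the conditional and unconditional laws of $K$ can be coupled to lie within distance $\ell$ with probability at least $1-1/k$. For other values $v$, use the independent coupling.

This defines $K'$. Outside an event of probability $O(1/k)$, we have $|K-K'|_1\le\ell$, and both vectors count $O(k)$ clusters, all with $d_S\le r$.

**Part 2: decoupling the rough part.** For each shape, take an infinite sequence of independent uniform locations, independent of $(K,K')$. For a count vector $J$, build $\tilde I$ from the first $J_S$ locations of each shape, and put
$$V_J(\omega)=\langle\tilde I,B_\omega\tilde I\rangle-\sum_SJ_SF_S(\omega).$$
Then $G_n-L_n=k^{-1/2}(V_K-EV_K)$. The field $U_n'=k^{-1/2}(V_{K'}-EV_K)$ has the same law and is independent of $\bar L_n$. We claim that
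$$\|V_K-V_{K'}\|\le Cr^4\quad\text{with probability }1-O(1/k).\tag{17}$$

Condition on a pair $(K,K')$ as at the end of Part 1. Pass from $K\wedge K'$ to $K$ by adding at most $\ell$ clusters, one at a time. The passage to $K'$ is treated in the same way. Replacing $F_S$ by $\sum_{s,t\in S}b_{t-s}$ in these steps costs $O(\ell r^5/n)=o(1)$. The total change is then bilinear on cells, so only grid points $\omega$ matter.

Each step has the form (9), with $Y=B_\omega\tilde I$ computed from the current configuration. Given the past,
$$E\langle\chi,Y\rangle=\frac{|S|}{|W_S|}\langle\mathbf 1-I,Y\rangle,\qquad E\langle\chi,Y\rangle^2\le\frac{|S|^2}{N}|Y|_2^2.$$
Both $|\tilde I|_1$ and $|\tilde I|_2^2$ are $O(r^2k)$. The matrix $B_\omega$ has bounded norm and has $\mathbf 1$ as an eigenvector. Hence $\langle\mathbf 1-I,Y\rangle$ and $|Y|_2^2$ are also $O(r^2k)$. Together with (10), this bounds both the total drift and the total conditional variance by
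$$w=C\ell r^{12}(1/m+1/n)\le n^{-c}.$$
The last inequality uses $\beta>2/3$ and small $\eta$.

To bound the steps, note that at every stage and for every $\omega$,
$$|Y_s|\le1+\sum_i\ \sum_{t\in(u_i+S_i)\cap\Lambda}\|b_{t-s}\|.$$
For the final configuration, the outer sum has independent terms in $[0,Cr^2]$ and total mean $O(r^2m^{-1}\log^2n)\le n^{-1/2}$. By Chernoff's bound, it is at most $C'r^2$ for every $s$, outside an event of probability $n^{-3}$. Stop adding clusters if this bound fails. The steps of the stopped process are bounded by $a=Cr^4$.

Freedman's (1975) inequality states that a martingale with steps bounded by $a$ and total conditional variance at most $w$ exceeds $y$ in absolute value with probability at most $2(ew/(ay))^{y/a}$. Take $y$ to be a large constant multiple of $a$, and sum over the $O(n^2)$ grid points. This proves (17).

**Part 3: polar coordinates.** By (11) and (17), $T_n$ is within $\tau$ of $\|\bar L_n+U_n'\|$ with probability $1-O(1/k)$. By (11) and Gaussian concentration, $T$ is within $C\varepsilon^2\log k\le C\tau$ of $\|\bar G_n\|$ with probability $1-O(1/k)$. Take $\bar G_n$ independent of $U_n'$. Lemma 5, applied given $U_n'$, and the Lipschitz property of the law of $T$ give
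$$\Delta_n\le\sup_{x_1/2\le y\le2x_2}\big|P(\|\bar G_n+U_n'\|>y)-P(\|\bar G_n\|>y)\big|+C\tau.$$

Write $\bar G_n(\omega)=\langle\zeta,\Phi(\omega)\rangle$, where $\zeta$ is standard normal in $\mathbb R^d$, $d\le4r^2$, and the components of $\Phi$ are linearly independent. Let $\Theta=\bar G_n/\|\bar G_n\|$. Given $\Theta$, the norm $\|\bar G_n\|$ is a multiple of a chi variable with $d$ degrees of freedom. Whatever the multiple, its distribution function $H$ satisfies $yH'(y)+y^2|H''(y)|\le Cd^{3/2}\le Cr^3$.

Let $\|u\|\le y/4$. The function $t\mapsto\|t\Theta+u\|$ on $[0,\infty)$ is convex, 1-Lipschitz and within $\|u\|$ of $t$. Its slope on $[3y/4,\infty)$ is therefore $1+O(\|u\|)$. It is at most $y$ exactly on an interval $[0,t^*]$, and
$$y-t^*=\|y\Theta+u\|-y+O(\|u\|^2).$$
Consequently,
$$P(\|\bar G_n+u\|>y\mid\Theta)-P(\|\bar G_n\|>y\mid\Theta)=H'(y)(\|y\Theta+u\|-y)+O(r^3\|u\|^2).$$
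This also holds trivially for $\|u\|>y/4$.

For non-random $v$, put $e_n(v)=E\|v+U_n\|-\|v\|\ge0$. Substituting $u=U_n'$ and using Lemmas 1 and 2, we obtain
$$\Delta_n\le Cr^3\sup_{x_1/2\le y\le2x_2}Ee_n(y\Theta)+C\tau.\tag{18}$$

**Part 4: the strength of the peak.** We prove a quantitative form of the almost-everywhere quadratic growth that follows from Alexandrov's theorem. Let $\mathcal P=\Phi(\Pi^2)\cup-\Phi(\Pi^2)$. This set lies in a ball of constant radius, because $|\Phi(\omega)|_2^2=\operatorname{var}\bar G_n(\omega)$. Put $\mathsf h(z)=\max_{p\in\mathcal P}\langle z,p\rangle$, and let $p^*$ attain $\mathsf h(\zeta)$.

Suppose that some $p\in\mathcal P$ satisfies
$$\langle\zeta,p^*-p\rangle<t|p^*-p|_2^2.\tag{19}$$
Choose $j$ with $|p_j^*-p_j|\ge|p^*-p|_2/\sqrt d$, and put $s=2t\sqrt d\,|p^*-p|_2$. Using $p$ in one maximum and $p^*$ in the other gives
$$\mathsf h(\zeta+se_j)+\mathsf h(\zeta-se_j)-2\mathsf h(\zeta)\ge s^2/(4dt).$$

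On the line through $\zeta$ in direction $e_j$, the second derivative of $\mathsf h$ is a positive measure of mass at most $C$. The left side above is at most $s$ times the mass of $[\zeta_j-s,\zeta_j+s]$. So the Hardy–Littlewood maximal function of this measure is at least $1/(8dt)$ at $\zeta_j$. The weak $(1,1)$ inequality, Fubini's theorem and a sum over $j$ show that (19) has probability at most $Cd^2t$.

Suppose now that (19) fails for all $p$. After a change of sign, $p^*=\Phi(\omega^*)$. By (5), Assumption 3 and Lemma 6,
$$|\Phi(\omega)-\Phi(\omega^*)|_2^2\ge\sum_{d_S\le r}\nu(S)\{F_S(\omega)-F_S(\omega^*)\}^2\ge cr^{-C}|\omega-\omega^*|^2.$$
Since $F_S\ge0$, we also have
$$|\Phi(\omega)+\Phi(\omega^*)|_2^2\ge|\Phi(\omega^*)|_2^2\ge c\psi_0(\omega^*)^2\ge cr^{-C}.$$

Thus $\bar G_n$ or $-\bar G_n$ has a peak of order 2 whose strength $\kappa$ satisfies $P(\kappa<t)\le Cr^Ct$ for all $t>0$. In particular, $E\kappa^{-2/3}\le Cr^C$. Lemma 4 and the Cauchy–Schwarz inequality give
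$$Ee_n(y\Theta)\le C\varepsilon^{4/3}E(\|\bar G_n\|/\kappa)^{1/3}\le Cr^C\varepsilon^{4/3}.$$
By (18), $\Delta_n\le Cr^CR_n$, with an exponent that does not depend on $\eta$. Both assertions follow. ∎

## C. Proofs in Section 4

### C.1 Proof of Theorem 3

On $\{\xi_0>1\}$, the measure $\mu$ is the law of $(Ye^{W_t-\delta(t)})_t$, where $Y$ is standard Pareto and independent of $W$. Therefore
$$\gamma(h)=E\min(1,e^{W_h-\delta(h)})\le Ee^{(W_h-\delta(h))/2}=e^{-\delta(h)/4},$$
which gives Assumption 1.

By Šidák's (1967) inequality, the event $\{|W_t|\le\delta(t)/2\text{ for all }t\ne0\}$ has probability at least $\prod_{t\ne0}P(|W_t|\le\delta(t)/2)>0$. On this event, and for $Y$ close to $1$, the exceedance set is $\{0\}$. So $\{0\}$ is a shape.

For $0<H<1$, the spectral density of $W$ is a multiple of $|x|_2^{-2H-2}$. Its Cameron–Martin space therefore contains every smooth compactly supported function that vanishes at the origin. On the lattice, adding $2\delta(h)$ to the single coordinate $W_h$ thus gives an equivalent law. The shifted event has positive probability and produces the exceedance set $\{0,h\}$.

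Every pair is therefore a shape, and Assumption 3 holds. Theorems 1 and 2 give the rates. ∎

### C.2 Proof of Theorem 4

The range is finite, so $r$ is constant.

**(a)** The upper bound follows from (18) and $e_n\le E\|U_n\|\le C\varepsilon$.

For the lower bound, note that the shapes are the diamonds $D_j=\{|s|_1\le j\}$ for $0\le j\le5$. Hence $L_n$ is invariant under exchange of the coordinates. Since $f_{D_1}(x,y)=(1+2\cos x+2\cos y)^2$,
$$v_0:=F_{D_1}-4.3F_{D_0}=0.7xy+y\,s(x)+x\,s(y)+8\sin x\sin y,\qquad s(x)=4\sin x+\sin2x.$$
We have $v_0(\pi/2,2\pi)=0.7\pi^2+8\pi>32$. On the diagonal, $v_0=0.7x^2+2xs(x)+8\sin^2x$, and $|v_0|<32$ there:

- On $[0,\pi]$ it is non-negative. Since $z\sin z\le1.83$ on $[0,2\pi]$, it is at most $6.91+9\cdot1.83+8<32$.
- On $[\pi,2\pi]$ we have $2xs(x)+8\sin^2x\le0$, so it is at most $2.8\pi^2<28$. Since $|s|\le4.5$, it is at least $0.7x^2-9x>-29$.

Take a small ball $\mathcal O$ around $x_0v_0/\|v_0\|$, and let $\mathcal S_0=\{D_0\}$. On $A_n$, a maximiser $\omega$ of $|L_n|$ stays a fixed distance from the diagonal and from $\Omega_0$. Its mirror image $\omega'$ satisfies $L_n(\omega')=L_n(\omega)$ and $\psi_0(\omega')=\psi_0(\omega)$. By Lemma 6(a) and (3), $\sum_{h\ne0}b_h^2\ge c$.

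For $m\le n$, Lemmas 2 and 3 and (13) now give $\mathcal E_n\ge cm^{-1/2}$ on $A_n$. By (12),
$$\Delta_n\ge cm^{-1/2}-Ck^{-1/2}.$$
This suffices for $m\le n^{3/4}$. For larger $m$, combine it with Theorem 1(a), as at the end of Section B.1.

**(b)** The only shape is $D_5$, so $\Theta=\pm F_{D_5}/\|F_{D_5}\|$. Up to sign, this function has a peak of order 1 at $\omega_c$. Lemma 4 and (18) give $\Delta_n\le C(\varepsilon^2+k^{-1/2})\le Ck^{-1/2}$. Theorem 1(a) gives the reverse bound. ∎
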